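\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{Non-zero sum linear quadratic stochastic delay games with rational data: existence of an open-loop Nash equilibrium is $\Sigma^0_2$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far Zhuang's existence theorem for two-player linear quadratic games of forward-backward stochastic delayed equations can be extended. For constant rational data, we prove that deciding whether a given game has an open-loop Nash equilibrium, on a given finite horizon and from a given initial path, is $\Sigma^0_2$-complete. It is therefore strictly harder than the halting problem. The lower bound uses one fixed set of matrices and one fixed initial path, with delay $1/k$ and horizon $1+2/k$. The matrices satisfy every hypothesis of Zhuang's theorem except commutation with the delayed diffusion coefficient. As an example, we construct a game of the same kind which has an equilibrium for all horizons and initial paths exactly when its positive delay is irrational. The states are multidimensional, and their dimension is not estimated.
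\end{abstract}

\section{Introduction}

Open-loop Nash equilibria of a concave linear quadratic (LQ) stochastic game correspond to solutions of a linear forward-backward stochastic differential equation (FBSDE); see Hamad\`ene \cite{Ham} and Sun and Yong \cite{SY}. When the state has a delay, the adjoint equation is an anticipated backward equation in the sense of Peng and Yang \cite{PY}. This correspondence does not say whether an equilibrium exists, because the FBSDE of a game need not be monotone.

A standard remedy is to assume that the players' control matrices commute with the other coefficients, so that the two adjoint equations merge into one monotone equation. Yu \cite{Yu} used this method for forward-backward systems. Zhuang \cite{Z} carried it to systems with delay, anticipation and partial information, at the price of further commutation relations. One of them involves the delayed diffusion coefficient $\bar C$. Later work treats delayed Volterra systems \cite{YG} and asymmetric delayed information \cite{YS}.

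One would like to replace commutation by a checkable condition which is necessary and sufficient. For deterministic games without delay, solvability on a given horizon is read from a matrix exponential (Engwerda \cite{Eng}). For discrete-time policy games there is a recent root-counting identity (Okano \cite{Ok}). We show that no algorithmic criterion exists in Zhuang's setting.

Undecidability is known for related problems. Richardson \cite{Ri} proved it for sign questions about elementary functions. Gra\c ca, Buescu and Campagnolo \cite{GBC} proved it for blow-up of polynomial differential equations. Ummels and Wojtczak \cite{UW} proved it for equilibria with constrained payoffs in multiplayer stochastic games of infinite duration. We borrow from \cite{Ri} the use of sines to detect integer points and to sweep space with a curve. Building functions from integrators goes back to Shannon \cite{Sh}, and Asarin and Maler \cite{AM} climbed the arithmetical hierarchy by compressing infinite computations into finite time. Our arithmetic input is a theorem of Matiyasevich \cite{Ma}.

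We prove three things. First, for two-player LQ games with constant rational data, existence of an open-loop equilibrium on one given horizon is $\Sigma^0_2$-complete, so the lower bound has a matching upper bound. Hardness also holds for the undelayed games of \cite{SY} on $[0,1]$. We know of no published undecidability result for either problem. Second, in the delayed case all the matrices can be fixed, with $\delta=1/k$ and $T=1+2\delta$ as the only input, and only the relation involving $\bar C$ is dropped from Zhuang's hypotheses. Third, with the same relation dropped, solvability for all horizons and initial paths can be equivalent to irrationality of the delay.

The mechanism is the following. The It\^o term of a nonsymmetric Riccati equation passes signals from one block to the next, and this generates a large ring of functions from constant coefficients. We let these functions run a Diophantine search which accumulates at a finite time. The Riccati solution becomes singular there in every case. The outcome of the search decides whether a square-integrable equilibrium passes through the singularity.

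Section 2 formulates the problem and proves the upper bound. Section 3 establishes a simulation principle, and Section 4 deduces the lower bound. Section 5 contains the example.

\section{Preliminary results}

Let $W,\bar W$ be independent scalar Brownian motions, let $\mathcal F_t$ be their augmented filtration, and let $\mathcal G_t$ be that of $W$. We write $\top$ for transpose, $*$ for conjugate transpose and $\sE_{ab}=e_ae_b^\top$ for matrix units. Also $\N=\{0,1,\dots\}$, and $c$ is a positive constant which may change from line to line.

The LQ game of \cite[Section 4]{Z}, with constant coefficients, has the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dx={}&[Ax+\bar Ax(t-\delta)+B_1v_1+B_2v_2]dt\\
&+[Cx+\bar Cx(t-\delta)+D_1v_1+D_2v_2]dW,\\
-dy={}&[Ex+Fy+Gz+\bar G\bar z+\bar F\,\E^{\mathcal F_t}y(t+\delta)+H_1v_1+H_2v_2]dt\\
&-z\,dW-\bar z\,d\bar W,\\
x={}&\xi\text{ on }[-\delta,0],\quad y(T)=M_Tx(T),\quad y=\varphi\text{ on }(T,T+\delta].
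\end{aligned}\right.
\end{equation}
Player $i$ chooses a square-integrable $\mathcal G_t$-adapted control $v_i$ to maximize
\begin{align*}
J_i=\tfrac12\E\Big[\int_0^T\big(&\langle O_ix,x\rangle+\langle P_iy,y\rangle+\langle Q_iz,z\rangle+\langle\bar Q_i\bar z,\bar z\rangle+\langle R_iv_i,v_i\rangle\big)dt\\
&+\langle M_ix(T),x(T)\rangle+\langle N_iy(0),y(0)\rangle\Big].
\end{align*}
The weights are symmetric and non-positive, and $R_i$ is negative definite. An \emph{equilibrium} is a pair $(u_1,u_2)$ of control processes, each optimal against the other. We take $0\le\delta<T$ and consider the following assumptions.

\medskip
\textbf{H1.} All matrices, $\delta$ and $T$ are rational, and $\xi,\varphi$ are constant rational vectors.

\textbf{H2.} The states $x,y$ have the same dimension and $\bar G=0$. For $i=1,2$, $D_i=H_i=0$, and $B_iR_i^{-1}B_i^\top$ commutes with $A$, $\bar A$, $C$, $E$, $F$, $\bar F$, $G$, $M_T$, $O_i$, $P_i$, $Q_i$, $M_i$, $N_i$.

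\textbf{H3.} For $i=1,2$, $B_iR_i^{-1}B_i^\top$ commutes with $\bar C$.

\begin{theorem}[{\cite[Theorem 4.1(a)]{Z}}]\label{zh}
Under H2 and H3, with $0<\delta<T$, the game has a unique equilibrium.
\end{theorem}

A set $S\subseteq\N$ is $\Sigma^0_2$ if $S=\{k:\exists a\,\forall b\ \mathsf R(k,a,b)\}$ for a decidable relation $\mathsf R$. It is \emph{complete} if every $\Sigma^0_2$ set reduces to it by a computable map. Complete sets exist. They cannot be decided with an oracle for the halting problem, so neither they nor their complements are recursively enumerable \cite{So}.

\begin{theorem}[\cite{Ma}; see also \cite{JM}]\label{mat}
For every recursively enumerable $\mathcal W\subseteq\N^2$ there is an integer polynomial $\Delta$ such that
$\Delta(k,a,\alpha_1,\dots,\alpha_l,2^{\alpha_1},\dots,2^{\alpha_l})=0$
has exactly one solution $\alpha\in\N^l$ when $(k,a)\in\mathcal W$, and none otherwise.
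\end{theorem}

Given $S$ as above, let $\mathcal W=\{(k,a):\forall a'\le a\ \exists b\ \neg\mathsf R(k,a',b)\}$. This set is recursively enumerable, and its section at $k$ is finite exactly when $k\in S$. Counting $a$ among the unknowns, we obtain an integer polynomial $\Delta$ such that
\begin{equation}\label{dio}
k\in S\iff \Delta(k,\alpha,2^\alpha)=0\text{ has finitely many solutions }\alpha\in\N^l,
\end{equation}
where $2^\alpha$ is taken coordinatewise.

\begin{pro}\label{upper}
The set of games which satisfy H1 and have an equilibrium is $\Sigma^0_2$.
\end{pro}

\textbf{Proof.} Under H1 the state is $\mathcal G_t$-adapted and $\bar z=0$. The map $v\mapsto(x,y,z,x(T),y(0))$ is affine and continuous. By concavity, the equilibria are the solutions of the two first-order conditions, which form a bounded linear equation $\mathcal Tu=f$ in the Hilbert space of control pairs.

Let $\mathcal P$ be the class of processes and random variables whose Wiener chaos expansions are finite, and whose kernels are finite sums of rational polynomials times indicators of rational polytopes. For processes, $t$ is one of the kernel variables. The class is countable and dense, and its inner products are computable rational numbers.

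Call the following operators basic: multiplication by a rational matrix, expectation, the delay $v\mapsto v(t-\delta)1_{t\ge\delta}$, the integrals $\int_0^tv\,ds$ and $\int_0^tv\,dW$, their values at $T$, and the adjoints of all these. The adjoints include $\E^{\mathcal G_t}v(t+\delta)1_{t\le T-\delta}$ and $\E^{\mathcal G_t}\int_t^Tv\,ds$, as well as the conditional expectation process and the martingale integrand of a random variable. On kernels, basic operators act by linear combination, restriction to a polytope, shifting or renaming a variable, and integrating out a variable. Hence they act computably on $\mathcal P$.

Both equations in (\ref{state}) are fixed point equations built from basic operators and elements of $\mathcal P$. The usual estimates make them contractions of ratio $1/2$ in the norms with weights $e^{-\beta t}$ and $e^{\beta t}$ respectively, for a computable $\beta$. Truncating the Neumann series, we can approximate $f$ by elements of $\mathcal P$, and $\mathcal T$ in operator norm by polynomials in basic operators, to any prescribed accuracy. Taking adjoints approximates $\mathcal T^*$. Thus $\langle f,v\rangle$ and $\|\mathcal T^*v\|$ are computable reals, uniformly in the data and in $v\in\mathcal P$.

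By the Riesz theorem, $f$ lies in the range of $\mathcal T$ if and only if
\[
\exists a\in\N\quad\forall v\in\mathcal P:\qquad|\langle f,v\rangle|\le a\|\mathcal T^*v\|.
\]
A violation of the inequality is detected by a finite computation. So the condition is $\Sigma^0_2$. \qed

\section{Simulation principle}

Fix $\ell\in\{1,\infty\}$. Deterministic functions in this section are defined for $\tau\in[0,\ell)$ and may depend on the parameter $\delta\ge0$. A dot denotes $d/d\tau$. Put
\[
\sigma=1-\tau,\qquad\rho=(\tau-\delta)^+,\qquad\K=\mathbb Q(\mathrm i).
\]
Constant matrices have entries in $\K$ and do not depend on $\delta$.

If $\ell=1$, a function is \emph{moderate} when it is bounded by $c_\delta\sigma^{-a}$ with $a$ independent of $\delta$. If $\ell=\infty$, every function is called moderate. A \emph{gain} is a $C^1$ square matrix function $K$ with $K(0)=0$ such that $K$, $X_K$ and $X_K^{-1}$ are moderate, where $\dot X_K=KX_K$ and $X_K(0)=I$. By variation of constants, a moderate block triangular $C^1$ matrix which vanishes at $0$ is a gain whenever its diagonal blocks are gains.

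\begin{definition}
A network consists of constant matrices $\Gamma,V,V'$ and a gain $\Pi$ with
\begin{equation}\label{ric}
\dot\Pi+\Pi^2=\Gamma^*\Pi\Gamma+V+\rho V',
\end{equation}
such that, in some block decomposition, $\Pi$ is block diagonal and $\Gamma$ is strictly block lower triangular. A square matrix function $\Theta$ is an output if, for some network and constant matrices $L,U,U'$,
\begin{equation}\label{out}
\Theta=L^*\Pi L+U+\rho U',\qquad L^*\Pi\Gamma=0,\qquad\Gamma^*\Pi L=0.
\end{equation}
Let $\cS$ be the set of scalar functions $f$ for which the $2\times2$ matrix $f\sE_{12}$ is an output.
\end{definition}

The zero network gives $1,\rho\in\cS$. Every $f\in\cS$ is continuous and moderate, and $f(0)\in\K$ does not depend on $\delta$.

Suppose that (\ref{out}) holds and that $\dot K+K^2=\Theta$, $K(0)=0$, on some interval. Then
\begin{equation}\label{stack}
\hat\Pi=K\oplus\Pi,\quad\hat\Gamma=\begin{pmatrix}0&0\\L&\Gamma\end{pmatrix},\quad\hat V=U\oplus V,\quad\hat V'=U'\oplus V'
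\end{equation}
satisfy (\ref{ric}) on that interval. If $\iota$ is the inclusion of the first block, then
\begin{equation}\label{iota}
\hat\Pi\iota=\iota K,\qquad\iota^*\hat\Pi=K\iota^*,\qquad\iota^*\hat\Gamma=0.
\end{equation}
In particular, if $K$ is a gain, then $K=\iota^*\hat\Pi\iota$ is itself an output.

\begin{lem}\label{rule}
The set $\cS$ is a $\K$-vector space, and every square matrix over $\cS$ is an output. Let $K$ be a gain such that $\Theta=\dot K+K^2$ has entries in $\cS$. Then:

(a) $K$ has entries in $\cS$;

(b) if $r,\dot r,\ddot r$ and the entries of $r\Theta$ are in $\cS$, then $rK$ has entries in $\cS$.
\end{lem}

\textbf{Proof.} Direct sums of networks show that outputs of the same size can be added. Replacing $L$ by $LJ$ shows that outputs are preserved by $\Theta\mapsto J^*\Theta J$ for constant $J$. If $J$ has the two rows $e_a^\top$ and $\lambda e_b^\top$, then $J^*\sE_{12}J=\lambda\sE_{ab}$. This proves the first sentence.

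For (a), fix $a,b$ and consider the gain
\[
\tilde K=\begin{pmatrix}0&e_a^\top K&K_{ab}\\0&K&Ke_b\\0&0&0\end{pmatrix}.
\]
The matrix $\dot{\tilde K}+\tilde K^2$ has the same form with $\Theta$ in place of $K$, so it is an output. By (\ref{stack}), $\tilde K$ is an output. Its compression to the first and last coordinates is $K_{ab}\sE_{12}$.

For (b), put $\Xi=rK+(\dot r(0)-\dot r)I$. Then $\Xi(0)=0$ and
\[
\dot\Xi+K\Xi=r\Theta-\ddot rI+\dot r(0)K.
\]
Apply (a) to the gain $\left(\begin{smallmatrix}K&\Xi\\0&0\end{smallmatrix}\right)$. \qed

Taking $K=(\int_0^\tau f)\sE_{12}$ shows that $\cS$ is closed under integration. So it contains all nonnegative integer powers of $\tau$ and of $\rho$. The next identity will provide division.

\begin{lem}\label{det}
Let $f\in C^3$ with $f(0)=1$ and $\dot f(0)=\ddot f(0)=0$. There are $2\times2$ matrices $X^f,\Theta^f$, whose entries are rational polynomials in $\tau,f,\dot f,\ddot f,\dddot f$, such that
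\[
\ddot X^f=\Theta^fX^f,\qquad X^f(0)=I,\qquad\dot X^f(0)=0,\qquad\det X^f=f.
\]
Where $f\ne0$, the $(2,1)$ entry of $\dot X^f(X^f)^{-1}$ differs from $1/f$ by such a polynomial.
\end{lem}

\textbf{Proof.} Put $X^f=\Lambda X_0$, where
\[
X_0=\begin{pmatrix}f-\tau\dot f/2&-\dot f/2\\ \tau&1\end{pmatrix},\qquad\Lambda=I-\tau f^2\sE_{21}.
\]
The initial values and the determinant are immediate. We have
\[
\ddot X_0=-\tfrac12\dddot f\,\sE_{12}X_0,\qquad\dot\Lambda=-f(f+2\tau\dot f)\sE_{21},\qquad f\dot X_0=\dot X_0\,\mathrm{adj}(X_0)X_0.
\]
So the differential equation holds with
\[
\Theta^f=\big[\ddot\Lambda-2(f+2\tau\dot f)\sE_{21}\dot X_0\,\mathrm{adj}(X_0)-\tfrac12\dddot f\,\Lambda\sE_{12}\big]\Lambda^{-1}.
\]
Finally, $\dot X^f(X^f)^{-1}=\dot\Lambda\Lambda^{-1}+f^{-1}\Lambda\dot X_0\,\mathrm{adj}(X_0)\Lambda^{-1}$. Here $\Lambda^{\pm1}-I$ is divisible by $f$, and the $(2,1)$ entry of $\dot X_0\,\mathrm{adj}(X_0)$ is $1$. \qed

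Call $\cR\subseteq\cS$ a \emph{good ring} if it is a $\K$-algebra of smooth functions independent of $\delta$, contains $1$ and $\tau$, and is closed under differentiation. For example, $\K[\tau]$ is good.

\begin{lem}\label{ring}
Let $\cR$ be good. Then $\rho^a\cR\subseteq\cS$ for every integer $a\ge3$. Moreover, $\cR[g]$ is good in each of the following cases:

(a) $g=\int_0^\tau f$ with $f\in\cR$;

(b) $g=e^\theta$ with $\theta\in\cR$, $\theta(0)=\dot\theta(0)=0$ and $e^{\pm\theta}$ moderate;

(c) $\ell=1$ and $g=1/f$, with $f\in\cR$ positive and $1/f$ moderate.
\end{lem}

\textbf{Proof.} For $f\in\cR$ and $b\ge2$, take
\[
K=\begin{pmatrix}0&\rho^b&-\int_0^\tau\rho^b(f-f(0))\\0&0&f-f(0)\\0&0&0\end{pmatrix}.
\]
The entries of $\dot K+K^2$ are $0$, $b\rho^{b-1}$ and $\dot f$. Lemma \ref{rule}(a) gives $\int_0^\tau\rho^bf\in\cS$. Hence $\rho^af=\int_0^\tau(a\rho^{a-1}f+\rho^a\dot f)\in\cS$ for $a\ge3$.

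In all three cases $\cR[g]$ is closed under differentiation. It remains to show that $rg^j\in\cS$ for $r\in\cR$ and $j\ge1$. In case (a), use induction on $j$ and apply Lemma \ref{rule}(b) to $K=g^j\sE_{12}$. In cases (b) and (c), $g^j$ is a function of the same kind as $g$, so we may take $j=1$.

In case (b), apply Lemma \ref{rule}(b) to the gain
\begin{equation}\label{exp}
K=\begin{pmatrix}-\dot\theta&e^\theta-1\\0&0\end{pmatrix},\qquad\dot K+K^2=\begin{pmatrix}\dot\theta^2-\ddot\theta&\dot\theta\\0&0\end{pmatrix}.
\end{equation}

In case (c), the derivatives of $f$ at $0$ are rational. Let $p$ be the second-order Taylor polynomial of $1/f$ plus an integer multiple of $\tau^3$, large enough that $p>0$ on $[0,1]$. Since $r/f=rp/(pf)$, we may replace $f$ by $pf$, which satisfies the hypotheses of Lemma \ref{det}. Then $K=\dot X^f(X^f)^{-1}$ is a gain, and $\dot K+K^2=\Theta^f$ has entries in $\cR$. Lemma \ref{rule}(b) gives $rK_{21}\in\cS$, and $rK_{21}-r/f\in\cR$. \qed

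We now turn an output into a game. Let $\Theta$ be a real $d\times d$ output. We may assume that (\ref{ric}) and (\ref{out}) are real. Indeed, replace every entry $a+\mathrm ib$ by $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$, which preserves products and turns $*$ into $\top$, and compress the resulting output to the real coordinates. Let
\begin{equation}\label{jac}
\ddot X=\Theta X,\qquad X(0)=I,\qquad\dot X(0)=0.
\end{equation}
Let $\tau_0$ be the first zero of $\det X$, with $\tau_0=\ell$ if there is none. On $[0,\tau_0)$ the function $K=\dot XX^{-1}$ solves $\dot K+K^2=\Theta$. Form the matrices (\ref{stack}), and let $\nu$ be their size.

Fix an integer $\kappa\ge1$. The game $\mathfrak G(\Theta,\kappa)$ has forward state $(x_1,x_2,\zeta,\zeta',\eta)$, where $x_i\in\mathbb R^\nu$, $\zeta,\zeta'\in\mathbb R^{2\nu}$ and $\eta=(\eta_0,\dots,\eta_{\kappa+d-1})$. Its dynamics are
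\begin{equation}\label{game}
\left\{\begin{aligned}
dx_i&=v_i\,dt+[\hat\Gamma x_i+\iota g]dW,\qquad g(t)=(\eta_\kappa,\dots,\eta_{\kappa+d-1})(t-\delta),\\
d\zeta&=(x_1,x_2)(t-\delta)\,dW,\qquad d\zeta'=\zeta(t-\delta)\,dW,\\
d\eta_0&=0,\qquad d\eta_j=\eta_{j-1}\,dW\quad(j\ge1).
\end{aligned}\right.
\end{equation}
Choose a positive integer $\mu\ge\max(\|\hat V\|,\|\hat V'\|)$. For $j=3-i$, put
\[
\Phi_i(a_1,a_2)=\mu^{-1}|\mu(a_i-a_j)+\hat Va_j|^2,
\]
and define $\Phi_i'$ in the same way from $\hat V'$. The payoffs are
\begin{equation}\label{pay}
J_i=-\tfrac12\E\Big[\int_0^T|v_i|^2dt+\Phi_i(\zeta(T))+\Phi_i'(\zeta'(T))\Big].
\end{equation}
The backward state has the same dimension as the forward state, and all its data are zero.

The matrices of this game are rational and independent of $\delta$ and $T$. They satisfy H2, because $-B_iR_i^{-1}B_i^\top$ is the projection onto $x_i$, the matrix $C$ is block diagonal, and $M_1,M_2$ involve only $\zeta,\zeta'$. Only H3 fails.

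Let $\xi^*$ be the constant initial path with $\eta_0=1$ and all other coordinates zero. For this path the $\eta_j$ are iterated It\^o integrals. Thus $g=0$ on $[0,\delta]$ and
\begin{equation}\label{cov}
\E[g(t)g(t)^\top]=\mathrm{diag}\big((t-\delta)^j/j!\big)_{\kappa\le j<\kappa+d},\qquad t\ge\delta.
\end{equation}
From now on $h=T-\delta$, and functions of $\tau$ inside stochastic equations are evaluated at $\tau=h-t$. Put $V_t=\hat V+\rho\hat V'$ and $\mu_t=\mu(1+\rho)$, where $\rho=(h-t-\delta)^+$ for all $t\in[0,h]$.

\begin{lem}\label{fb}
For any initial path, the equilibria of $\mathfrak G(\Theta,\kappa)$ correspond bijectively to the square-integrable $\mathcal G_t$-adapted solutions on $[0,h]$ of
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
d\bar x&=-Y\,dt+(\hat\Gamma\bar x+\iota g)dW,&\bar x(0)&=\tfrac12(x_1(0)+x_2(0)),\\
-dY&=(\hat\Gamma^\top Z+V_t\bar x)dt-Z\,dW,&Y(h)&=0.
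\end{aligned}\right.
\end{equation}
\end{lem}

\textbf{Proof.} Apply It\^o's isometry once to $\zeta$ and twice to $\zeta'$. Up to a constant independent of the controls,
\[
-2J_i=\E\int_0^T|v_i|^2dt+\E\int_0^h(\Phi_i+\rho\Phi_i')(x_1,x_2)\,dt.
\]
So equilibrium controls vanish on $(h,T]$. On $[0,h]$ write $x_i=\mathcal Lv_i+x_i^0$, where $\mathcal Lv$ solves $dx=v\,dt+\hat\Gamma x\,dW$, $x(0)=0$. By concavity, the equilibrium conditions are
\[
u_i+\mathcal L^*[\mu_t(x_i-x_j)+V_tx_j]=0,\qquad i=1,2,\quad j=3-i.
\]
Their difference is an equation for $\tilde u=u_1-u_2$ alone:
\[
\tilde u+\mathcal L^*(2\mu_tI-V_t)(\mathcal L\tilde u+x_1^0-x_2^0)=0.
\]
Since $\|V_t\|\le\mu_t$, it has exactly one solution by the Lax--Milgram theorem.

Their average is $\bar u+\mathcal L^*(V_t\bar x)=0$, where $\bar u,\bar x$ are the averages over the two players. By It\^o's formula, $\mathcal L^*(V_t\bar x)$ is the process $Y$ defined by the second line of (\ref{fbsde}). So the averaged condition is (\ref{fbsde}), with $\bar u=-Y$. \qed

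\begin{theorem}\label{sim}
The game $\mathfrak G(\Theta,\kappa)$ has the following properties.

(a) If $h<\tau_0$, there is a unique equilibrium for every initial path.

(b) If an equilibrium exists, then the integrals
\begin{equation}\label{test}
\int_{t_1}^{t_2}\E\,|X(h-t_2)X(h-t)^{-1}g(t)|^2dt
\end{equation}
are bounded uniformly over $0\le t_1<t_2\le h$ with $h-t_1<\tau_0$.

(c) Let $\ell=d=\tau_0=1$ and $T=1+2\delta$. Suppose that $|K|\le c\sigma^{-a_0}$ and that $K\ge0$ near $\tau=1$. Then there is an equilibrium for $\xi^*$ whenever $\kappa\ge\kappa_0$. The number $\kappa_0$ depends only on $a_0$ and the network, and not on $c,\delta,L,U,U'$.
\end{theorem}

\textbf{Proof.} Take a solution of (\ref{fbsde}) and $t_1\ge0$ with $h-t_1<\tau_0$. On $[t_1,h]$ put
\[
\psi=Y-\hat\Pi\bar x,\qquad\chi=Z-\hat\Pi(\hat\Gamma\bar x+\iota g).
\]
By (\ref{iota}), $\hat\Gamma^\top\hat\Pi\iota=0$. It\^o's formula and (\ref{ric}) therefore give
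\[
d\psi=(\hat\Pi\psi-\hat\Gamma^\top\chi)dt+\chi\,dW,\qquad\psi(h)=0.
\]
The coefficients are bounded, so $\psi=\chi=0$. Hence, on $[t_1,h]$,
\begin{equation}\label{loop}
d\bar x=-\hat\Pi\bar x\,dt+(\hat\Gamma\bar x+\iota g)dW,\qquad Y=\hat\Pi\bar x,\qquad Z=\hat\Pi(\hat\Gamma\bar x+\iota g).
\end{equation}
Conversely, the same computation shows that (\ref{loop}) implies both differential equations of (\ref{fbsde}) and $Y(h)=0$. Taking $t_1=0$ proves (a).

By (\ref{iota}) and (\ref{loop}), $w=\iota^\top\bar x$ satisfies $dw=-Kw\,dt+g\,dW$. Thus
\[
w(t_2)=X(h-t_2)X(h-t_1)^{-1}w(t_1)+\int_{t_1}^{t_2}X(h-t_2)X(h-t)^{-1}g\,dW.
\]
The two terms are orthogonal, so (\ref{test}) is at most $\sup_t\E|\bar x(t)|^2<\infty$. This proves (b).

In (c) we have $\sigma=t-\delta$. For $\delta<s\le t\le h$, let $\Psi(t,s)$ be the transition matrix of $dx/dt=-\hat\Pi(h-t)x$. It is block diagonal. Its first block is $\exp(-\int_{h-t}^{h-s}K)$, which is bounded because the negative part of $K$ is integrable. The rest is $X_\Pi(h-t)X_\Pi(h-s)^{-1}$. So there is an integer $a\ge1$, depending only on $a_0$ and the network, with
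\[
\|\Psi(t,s)\|+\|\hat\Pi(h-s)\|\le c(s-\delta)^{-a}.
\]
Let $b$ be the number of blocks of $\hat\Pi$, and put $\kappa_0=2a(b+1)+1$. Define
\[
x^{(1)}(t)=\int_\delta^t\Psi(t,s)\iota g(s)\,dW(s),\qquad x^{(j+1)}(t)=\int_\delta^t\Psi(t,s)\hat\Gamma x^{(j)}(s)\,dW(s).
\]
By (\ref{cov}) and induction, these integrals exist and $\E|x^{(j)}(t)|^2\le c(t-\delta)^{\kappa-2aj}$ for $j\le b$. The first $j-1$ blocks of $x^{(j)}$ vanish, so $\hat\Gamma x^{(b)}=0$. Hence $\bar x=\sum_{j\le b}x^{(j)}$ solves the first equation of (\ref{loop}) on $(\delta,h]$. With $Y,Z$ defined by (\ref{loop}),
\[
\E\big(|\bar x(t)|^2+|Y(t)|^2+|Z(t)|^2\big)\le c(t-\delta).
\]
We may therefore let $t_1\downarrow\delta$ in the integral form of (\ref{fbsde}) on $[t_1,h]$. This gives a solution on $[\delta,h]$ with $\bar x(\delta)=Y(\delta)=0$. Since $g=0$ on $[0,\delta]$, extension by zero solves (\ref{fbsde}) on $[0,h]$. \qed

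\section{An undecidable case}

Take $\ell=1$, and let $\cR$ be a maximal good ring, which exists by Zorn's lemma. It is closed under the three operations of Lemma \ref{ring}. We first encode (\ref{dio}) in the eventual sign of a function in $\cR$.

\begin{lem}\label{sign}
Let $S$ be a $\Sigma^0_2$ set. There are real $f_0,\dots,f_e\in\cR$ such that $\phi_k=\sum_jk^jf_j$ has the following properties. If $k\in S$, then $\phi_k\ge0$ near $\tau=1$. If $k\notin S$, then $\phi_k(\tau_n)\to-1$ along some sequence $\tau_n\to1$.
\end{lem}

\textbf{Proof.} Take $\Delta$ from (\ref{dio}) and an integer $p\ge2$ with $p>\deg\Delta$. Put $s=1/\sigma$ and $a_j=(j-1)(p+3)+2$. Define
\begin{gather*}
w_j=\log s\cdot\sin^2\big((s-1)^{a_j}\big),\qquad1\le j\le l,\\
\varpi=4\arctan(1-\sigma^{p+2}),\qquad\lambda=\log(2-\sigma^{p+2}).
\end{gather*}
By Lemma \ref{ring}(c), $s\in\cR$. The functions $\log s,\varpi,\lambda$ vanish at $\tau=0$ and have derivatives in $\cR$ by (c), so they are in $\cR$ by (a). Part (b) gives $w_j\in\cR$. Since $w_j(0)=\dot w_j(0)=0$ and $1\le e^{\lambda w_j}\le s$, it also gives $\sin(\varpi w_j),e^{\lambda w_j}\in\cR$. Set
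\[
\phi_k=4\Delta(k,w,e^{\lambda w})^2+s^{2p}\sum_j\sin^2(\varpi w_j)+\Big(\log s-\sum_jw_j\Big)^2-1.
\]

Fix $k$; the implied constants below may depend on it. As $s\to\infty$,
\[
\varpi=\pi+O(s^{-p-2}),\qquad\lambda=\log2+O(s^{-p-2}).
\]
Suppose that $\alpha\in\N^l$ and $|w-\alpha|=O(s^{-p})$. Then $|e^{\lambda w_j}-2^{\alpha_j}|=O(s^{1-p})$. The gradient of $\Delta(k,\cdot)$ is $O(s^{p-2})$ on $[0,2s]^{2l}$, so
\begin{equation}\label{close}
\Delta(k,w,e^{\lambda w})=\Delta(k,\alpha,2^\alpha)+O(1/s).
\end{equation}

Assume that $\phi_k<0$ at a large value of $s$. Then $|\sin(\varpi w_j)|<s^{-p}$ for all $j$, so $w$ is within $O(s^{-p})$ of some $\alpha\in\N^l$. By (\ref{close}), the integer $\Delta(k,\alpha,2^\alpha)$ has modulus less than $1$, and so it vanishes. Also $\sum_j\alpha_j>\log s-2$. If $k\in S$ there are only finitely many solutions, so this cannot occur for arbitrarily large $s$.

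Now let $k\notin S$. There are solutions $\alpha$ with $R=\exp(\sum_j\alpha_j)$ arbitrarily large. Starting with $I_0=[R,R+1]$, we choose nested intervals $I_j$ of values of $s$, of length $R^{-j(p+3)}$.

On $I_{j-1}$ the phase $(s-1)^{a_j}$ increases by at least $(R-1)^{a_j-1}R^{2-a_j}$, which exceeds $\pi$ for large $R$. So $w_j$ takes there both the value $0$ and a value at least $\log R$. It therefore takes the value $\alpha_j$. Choose $I_j\subseteq I_{j-1}$ containing such a point. Since $dw_j/ds=O(R^{a_j})$, we have $|w_j-\alpha_j|=O(R^{-p-1})$ on $I_j$.

At a point of $I_l$ all these estimates hold together. With (\ref{close}), they show that each of the three nonnegative terms of $\phi_k$ is $O(R^{-2})$. Letting $R\to\infty$ gives the required sequence. \qed

\begin{theorem}\label{main}
Let $S\subseteq\{2,3,\dots\}$ be a $\Sigma^0_2$ set. There are constant rational matrices satisfying H2 and a constant rational initial path, all independent of $k$, with the following property. For every integer $k\ge2$, the game with $\delta=1/k$, $T=1+2/k$ and $\varphi=0$ has an equilibrium if and only if $k\in S$.
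\end{theorem}

\textbf{Proof.} Take $f_j$ and $\phi_k$ from Lemma \ref{sign}. Choose an integer $b\ge1$ with $|f_j|+|\dot f_j|\le c\sigma^{-b}$ for all $j$, and put
\begin{equation}\label{top}
K=\rho^4\sigma^{-b-2}\sum_{j=0}^e\delta^{e-j}f_j,\qquad\Theta=\dot K+K^2.
\end{equation}
Since $\rho\delta=\rho(\tau-\rho)$, we have $K\in\sum_{a\ge4}\rho^a\cR$. Hence $\Theta\in\sum_{a\ge3}\rho^a\cR\subseteq\cS$, and $\Theta$ is a real scalar output. The solution of (\ref{jac}) is $X=\exp\int_0^\tau K$, so $\tau_0=1$. Consider $\mathfrak G(\Theta,\kappa)$ with initial path $\xi^*$, where $\kappa=\kappa_0$ is given by Theorem \ref{sim}(c) for $a_0=2b+2$. For $\delta=1/k$,
\[
K=k^{-e}\rho^4\sigma^{-b-2}\phi_k.
\]

If $k\in S$, then $K\ge0$ near $\tau=1$, and Theorem \ref{sim}(c) gives an equilibrium.

If $k\notin S$, put $\sigma_n=1-\tau_n$ and $\varepsilon_n=\sigma_n^{b+1}$. Recall that $\sigma=t-\delta$, and take
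\[
t_1=\delta+\sigma_n,\qquad t_2=t_1+2\varepsilon_n.
\]
On $[t_1,t_2]$ the function $\phi_k$ varies by $O(\sigma_n)$. For large $n$ we thus have $\phi_k\le-1/2$, $\rho\ge1/4$ and $\sigma\le3\sigma_n$ on this interval. So $K\le-c\sigma_n^{-b-2}$ there. For $t\in[t_1,t_1+\varepsilon_n]$ it follows that
\[
X(h-t_2)X(h-t)^{-1}=\exp\Big(-\int_{h-t_2}^{h-t}K\Big)\ge e^{c/\sigma_n}.
\]
By (\ref{cov}), the integral (\ref{test}) is at least $\sigma_n^{b+1+\kappa}e^{2c/\sigma_n}/\kappa!$, which tends to infinity. By Theorem \ref{sim}(b) there is no equilibrium. \qed

\begin{theorem}\label{complete}
Under H1, existence of an equilibrium is $\Sigma^0_2$-complete. It remains so, in some fixed dimension, in each of the following classes:

(a) games with $0<\delta<T$ which satisfy H2;

(b) games with $\delta=0$, $T=1$, control only in the forward drift, and zero backward state.
\end{theorem}

\textbf{Proof.} Proposition \ref{upper} gives the upper bound. For (a), apply Theorem \ref{main} to a complete set $S$.

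For (b), take $\delta=0$ and replace (\ref{top}) by $K=\tau^4\sigma^{-b-2}\phi_k$. Then $\Theta=\dot K+K^2$ is a polynomial in $k$ with coefficients in $\cR$. By the first paragraph of the proof of Lemma \ref{rule}, it is an output of a fixed network, with $L,U,U'$ polynomial in $k$. So $\kappa_0$ is independent of $k$, and the matrices of $\mathfrak G(\Theta,\kappa_0)$ are computable from $k$. The two cases in the proof of Theorem \ref{main} apply unchanged. \qed

\begin{remark}
Take the game of Theorem \ref{main} for a complete set $S$. An algorithm which halts only on solvable instances must miss infinitely many solvable ones, since otherwise $S$ would be recursively enumerable. The same holds for unsolvable instances. Thus, once H3 is removed from Theorem \ref{zh}, no effective list of sufficient conditions is exhaustive, and no effective list of obstructions is exhaustive.
\end{remark}

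\begin{remark}
Theorems \ref{main} and \ref{complete} concern exact equilibria from a specified initial path. They make no claim about uniqueness, about stability under perturbation of the data, or about games of small dimension.
\end{remark}

\section{An example with irrational delay}

Under H2 and H3, the value of the delay has no bearing on existence or uniqueness. We close with a game satisfying H2 in which solvability on all horizons depends on whether the delay is rational.

Take $\ell=\infty$ and
\[
f=\big[\cos^2(\rho^8)+\sin^2(2\delta\rho^8)\big]\big[\cos^2(\delta\rho^8)+\sin^2(2\rho^8)\big].
\]
This function satisfies the hypotheses of Lemma \ref{det}. We check that $\Theta^f$ is an output.

For $a\ge1$, consider the ring $\mathcal A_a=\K[\tau]+\rho^a\K[\tau,\rho]$. Differentiation maps $\mathcal A_{a+1}$ into $\mathcal A_a$, and $\mathcal A_3\subseteq\cS$ by Lemma \ref{ring}. The function $f$ is a rational combination of exponentials $e^\theta$ with
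\[
\theta=\mathrm i(j_1+j_2\delta)\rho^8=\mathrm i\big(j_1+j_2(\tau-\rho)\big)\rho^8\in\mathcal A_8,\qquad j_1,j_2\in\mathbb Z.
\]
Hence each entry of $\Theta^f$ is a sum of terms $re^\theta$, with $r\in\mathcal A_5$ and $\theta$ of this form. Apply Lemma \ref{rule}(b) to the gain (\ref{exp}). All the functions which that lemma requires to be in $\cS$ lie in $\mathcal A_3$, so $re^\theta\in\cS$. The game $\mathfrak G(\Theta^f,1)$ is therefore defined.

\begin{pro}
The game $\mathfrak G(\Theta^f,1)$ has constant rational matrices, independent of $\delta$ and $T$, which satisfy H2. Let $0<\delta<T$.

(a) If $\delta$ is irrational, there is a unique equilibrium for every $T$ and every initial path.

(b) Let $\delta=p/q$ in lowest terms. If $T<2\delta+(\pi q/2)^{1/8}$, there is a unique equilibrium for every initial path. If $T>3\delta+(\pi q/2)^{1/8}$, there is no equilibrium for the initial path $\xi^*$.
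\end{pro}

\textbf{Proof.} By Lemma \ref{det}, $\tau_0$ is the first zero of $f$. The first factor of $f$ vanishes exactly when $\rho^8=j\pi/2$ with $j$ an odd integer and $j\delta$ an integer. The second vanishes exactly when $\rho^8=j\pi/2$ with $j$ an integer and $j\delta$ an odd integer. So $\tau_0=\infty$ for irrational $\delta$.

For $\delta=p/q$, both cases require $j$ to be a positive multiple of $q$. The value $j=q$ gives a zero, because one of $p,q$ is odd. Hence $\tau_0=\delta+(\pi q/2)^{1/8}$. Both existence and uniqueness assertions now follow from Theorem \ref{sim}(a).

If $T>3\delta+(\pi q/2)^{1/8}$, then $t_0=h-\tau_0>\delta$. By (\ref{cov}), $\E[gg^\top]\ge cI$ on $[t_0,h]$. Since $X$ is $C^1$ and $X(\tau_0)$ is singular, $\|X(h-t)^{-1}\|\ge c/(t-t_0)$ as $t\downarrow t_0$. So the integral (\ref{test}), with $t_2=h$, diverges as $t_1\downarrow t_0$. Theorem \ref{sim}(b) excludes an equilibrium. \qed

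\end{document}
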